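# How Long Does MeanShift++ Run? The Order of the Worst-Case Iteration Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

MeanShift++ (MS++) accelerates mean shift clustering by averaging over adjacent grid cells. Kumar, Das, and Mallipeddi stated that a modified MS++ reaches a local minimum of its kernel objective after finitely many iterations, without bounding their number. We supply a bound and show that its exponent has the optimal order. If $M$ data points lie in a ball whose radius is $r$ cell widths, MS++ stops within $M^{O(r^2)}$ iterations in every dimension, and within $M^{O(r^{3/2})}$ iterations in the plane. General results on averaging systems give an exponent of order $r^d$ in dimension $d$. With a symmetric treatment of cell boundaries, the same bounds hold and every output point is a strict local minimum. Conversely, we construct datasets, in a dimension depending only on $r$, that require $M^{\Omega(r^2)}$ iterations. In particular, no fixed polynomial in the sample size bounds the number of iterations.

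## Introduction

Mean shift (Cheng 1995) finds clusters by repeatedly moving points to local averages. Its main expense is the search for neighbors. MeanShift++ (MS++) (Jang and Jiang 2021) avoids this search by dividing space into cells of side $h$ and averaging over adjacent cells. In a fixed dimension, an iteration then takes time linear in the number $M$ of points. GridShift (Kumar et al. 2022) builds on this idea, as does UEQMS (Kumar, Das, and Mallipeddi 2023), which clusters a planar embedding of the data.

Much less is known about the number of iterations. Theorem 6 of (Kumar, Das, and Mallipeddi 2023) states that a modified MS++ terminates at a local minimum in finitely many steps. The termination theorems for GridShift are also qualitative. With Euclidean balls in place of grid windows, the iteration becomes the Hegselmann–Krause system, which stops in polynomial time (Bhattacharyya et al. 2013; Martinsson 2016). Those proofs, like the analysis in (Yamasaki and Tanaka 2024), use an energy that relies on radial symmetry, which grid windows lack.

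The strongest applicable bound that we know of comes from Theorem 1.1 of (Chazelle 2019) on general averaging systems. After one iteration, the points of MS++ occupy at most $k$ positions, where $k$ is the number of initially occupied cells, and all nonzero averaging weights are at least $1/M$. Every iteration before termination merges two positions or joins two points more than $h/2$ apart. Chazelle's theorem therefore gives $M^{O(k)}$ iterations on a fixed region. For a ball of radius $rh$ in dimension $d$, the exponent has order $r^d$.

In this paper, we reduce the exponent to $O(r^2)$, independently of the dimension, and prove that this order cannot be improved. We also repair the treatment of cell boundaries, for the following reason.

**Illustrative Example** Take $h=1$ and the points $(\frac12,\frac12)$, $(2,-1)$, $(-1,2)$. Their cells are pairwise non-adjacent. The boundary correction of (Kumar, Das, and Mallipeddi 2023) makes the first point average all three, which leaves it in place, and it does not affect the other two. The dataset is thus a fixed point. However, the objective (2) below equals $16$ at $(2,-1)$ and tends to $12.5$ along $(2-\varepsilon,-1)$ as $\varepsilon\downarrow0$. So the local-minimum conclusion of their theorem can fail on cell boundaries.

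Our contributions are the following.

- We bound the number of iterations by $M^{O(r^2)}$ in every dimension, and by $M^{O(r^{3/2})}$ in the plane.
- We show that a symmetric boundary rule reaches strict local minima within these bounds on every dataset. For almost every dataset, the same holds for MS++ and its published modification.
- We prove a lower bound of $M^{\Omega(r^2)}$ for all three algorithms.

## Background and Notations

### MeanShift++

Let $x_1^{(0)},\dots,x_M^{(0)}\in\mathbb R^d$ be the data, with repetitions allowed and $M\ge2$. We assume that they lie in a Euclidean ball of radius $rh$, with $r\ge1$. The window of $x$ is

$$\mathcal W(x)=\{z:\lfloor z/h\rfloor-\lfloor x/h\rfloor\in\{-1,0,1\}^d\}.$$

MS++ updates all points simultaneously by

$$x_i^{(t+1)}=\frac1{|\mathcal N_i^{(t)}|}\sum_{j\in\mathcal N_i^{(t)}}x_j^{(t)},\tag{1}$$

where $\mathcal N_i^{(t)}=\{j:x_j^{(t)}\in\mathcal W(x_i^{(t)})\}$. We write $T$ for the first $t$ at which (1) moves no point. A positive stopping tolerance can only end the run earlier.

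### Kernel Objective

Following (Kumar, Das, and Mallipeddi 2023, Eqn. (9)), put $w=2h\sqrt d$ and

$$f(z)=\sum_{i=1}^M\phi(z,x_i),\qquad \phi(z,x)=\begin{cases}\|z-x\|^2,&z\in\mathcal W(x),\\ w^2,&\text{otherwise.}\end{cases}\tag{2}$$

Since the algorithm overwrites the data, the $x_i$ in (2) are the current positions. The modification in that paper has a correction step that adds to $\mathcal N_i$ those $j$ for which the largest coordinate of $x_j/h-\lfloor x_i/h\rfloor$ equals $2$. We call it the *one-sided modification*. It agrees with MS++ whenever no point has a coordinate in $h\mathbb Z$.

## Theoretical Analysis

The upper bound needs very little information about the grid.

**Definition 1.** A run of (1) is *admissible* if, at each iteration, neighbors are determined by a symmetric relation on $\mathbb R^d$ that contains all pairs at distance at most $h$. A point is *active* if it has a neighbor at a different position.

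An inactive point stays in place and is more than $h$ away from every other occupied position. All neighbors of an active point are active. In Lemmas 1–4, the run is admissible, $h=1$, and the ball is centered at the origin. *All proofs are given in the supplementary material after the references.*

**Lemma 1.** *Some point moves in an iteration if and only if some point is active.*

The difficulty is that an inactive point can become active again. We therefore study intervals during which a given set of points stays inactive.

**Definition 2.** A *phase* $(U,I)$ consists of an index set $U$ and a nonempty interval $I\subseteq\{0,\dots,T-1\}$ such that all points outside $U$ are inactive throughout $I$. For a center $z\in\mathbb R^d$, put

$$G_z(t)=\max_{i\in U}\|x_i^{(t)}-z\|^2 .$$

A time $t\in I$ is *critical for $z$* if some point attaining this maximum is active.

The next estimate follows the two-step argument for the leftmost agent in (Bhattacharyya et al. 2013, Lemma 3.2).

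**Lemma 2.** *In a phase, $G_z$ is non-increasing. If $t-1,t\in I$ and $i$ is active at time $t$, then*

$$\|x_i^{(t+1)}-z\|^2\le G_z(t-1)-\frac1{2M^2}.$$

**Lemma 3.** *A phase has at most $(M+1)\big(2M^2G_z(\min I)+1\big)$ critical times for $z$.*

Choose a finite set of centers and delete all their critical times from $I$. Let $I'$ be a maximal remaining interval. Let $V\subseteq U$ consist of the points attaining one of the maxima at time $\min I'$. These points are inactive, so they stay in place and continue to attain their maxima. Hence they are inactive throughout $I'$, and $(U\setminus V,I')$ is again a phase. We call it a *child* of $(U,I)$.

**Lemma 4.** *The centers can be chosen so that every phase has fewer than $13M^4r^2-1$ critical times and every chain of successive children has at most $8r^2+1$ phases. For $d=2$, another choice gives $(Mr)^{O(1)}$ critical times and chains of at most $6r^{3/2}+1$ phases.*

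Removing outer points in succession was used for a qualitative convergence proof in (Chen 2015). The orders $r^2$ and $r^{3/2}$ are those of known bounds on the number of convex layers of a fixed separated set (Ambrus, Nielsen, and Wilson 2021; Choi, Joo, and Kim 2020). Lemma 4 is a counterpart for points that move and need not be separated.

### Symmetric MeanShift++

Using boundary points to escape a non-minimum goes back to (Huang, Fu, and Sidiropoulos 2018). We apply this idea in both directions at once.

> **Algorithm 1: Symmetric MeanShift++**
>
> **Require:** points $x_1,\dots,x_M$; cell width $h$.
>
> **repeat**
>
> Step 1: declare $i,j$ neighbors if $x_j\in\overline{\mathcal W(x_i)}$ or $x_i\in\overline{\mathcal W(x_j)}$;
>
> Step 2: update all points by (1);
>
> **until** no point moves.

The test in Step 1 depends only on the open faces of the grid containing the two points. Hashing by faces keeps the cost of an iteration linear in $M$ for fixed $d$.

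**Theorem 5.** *There is an absolute constant $C$ such that the following hold.*

1. *Every admissible run, in particular every run of MS++ or Algorithm 1, satisfies*
$$T<(13M^4r^2)^{8r^2+1}\qquad\text{and}\qquad T\le M^{Cr^2}.$$
*If $d=2$, then $T\le M^{Cr^{3/2}}$.*
2. *When Algorithm 1 stops, every point is at a strict local minimum of (2).*
3. *For Lebesgue-almost every dataset, MS++, its one-sided modification, and Algorithm 1 have the same iterates.*

## Worst-Case Performance and Analysis

We now construct slow datasets. A single light point, the *token*, travels along $K\ge2$ tours, steered by heavy *anchors*. Each use displaces an anchor slightly. One lap of tour $\ell+1$ repairs the displacement caused by about $N$ laps of tour $\ell$, while each additional tour increases the squared radius by only a constant.

Nested gadgets that reset one another are familiar from $k$-means (Vattani 2011). Steering an agent with stationary agents and non-Euclidean windows appears in (Proskurnikov and Zabarianska 2026). Our repair step uses the dumbbell effect of (Wedin and Hegarty 2015): a cluster of $N$ points pulled through a light neighbor moves at speed of order $N^{-2}$.

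Weight $m$ means $m$ coincident data points. For a large integer $N$, the token has weight $1$, *shuttles* have weight $2$, *keepers* have weight $N$, and anchors have weight $N^2$. The positions specified below are *nominal*. The actual positions will stay close to them.

### Coordinates

We work in an auxiliary Euclidean space. A *ruler* on a coordinate $x$ is a set of walls $o+\Delta\mathbb Z$, and it produces the data coordinate $h(x-o)/\Delta$. The resulting map to the data space is affine, so it commutes with averaging. Two values $x\le x'$ are *compatible* if no ruler on their coordinate has two walls in $(x,x']$. Two points are MS++ neighbors exactly when all their coordinates are compatible.

We use three kinds of coordinates.

- A *lattice coordinate* has the rulers $o+3\mathbb Z$ for $o=\frac12,\frac32,\frac52$. Values off the walls are compatible exactly when their nearest integers differ by at most $3$.
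- A *timer* has the rulers $27+17\mathbb Z$ and $27-50/N+28\mathbb Z$.
- The *sensor* of tour $\ell<K$, with unit vector $u_\ell$, has the ruler $\delta_\ell+3\mathbb Z$. Here $\delta_1>0$ is a small absolute constant and $\delta_{\ell+1}=\delta_\ell^3$.

In every coordinate, values at distance at most $3$ are compatible, and compatible values differ by less than $56$. A ball of radius $\rho$ maps into a ball of radius $\rho h$.

### Gates and Frames

For $a\in\{1,2,3\}$, let $g_a(\mu)\in\mathbb R^3$ have entry $1+\mu$ in place $a$ and $1-\mu$ elsewhere. The vectors $g_a(3)$ are the permutations of $(4,-2,-2)$, and their mean is zero.

A *gate* carries the token from one *site* to another. It owns three new lattice coordinates. The position of a site is an integer vector, called its *base*, plus $(1,1,1)$ in the coordinates of each gate leaving it. A gate has three anchors. They equal $g_1(3),g_2(3),g_3(3)$ in its own coordinates and agree with the destination site in all others. The destination will vanish in the gate's coordinates, so it is their mean.

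A *frame* holds a given anchor, its *root*, in place. It owns four new blocks of three lattice coordinates and four new timers $y_1,\dots,y_4$. In all other coordinates, its positions agree with the root. It has $81$ anchors, indexed by $a\in\{1,2,3\}^4$, with block $q$ equal to $g_{a_q}(3)$ and all timers zero. The anchor $(1,1,1,1)$ is the root itself. These block values are local: we subtract $g_1(3)$ from each block to obtain the true coordinates. Thus the root vanishes on its frame's coordinates.

A *line* $L$ of direction $p$ consists of three anchors whose indices differ only in $a_p$. Table 1 assigns further positions to each of the $108$ lines. In each row, block $q\ne p$ is $g_{a_q}(\mu_q)$.

| Position | Block $p$ | $(\mu_q)_{q\ne p}$ | $y_p$ | Other three timers |
|---|---|---|---|---|
| shuttle at rest, $B$ | 0 | 3 | 0 | 0 |
| displaced shuttle, $Z$ | 1 | 4 | 9 | −3 |
| keeper, $H$ | 3 | 6 | 27 | −9 |
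| site $Q$ | 8 | 7 | 42 | −12 |
| site $P$ | 5 | 7 | 42 | −12 |
| three entry anchors | 2 | permutations of (10,4,4) | 21 | −9 |
| site $S$ | 2 | 6 | 21 | −9 |
| three exit anchors | permutations of (6,0,0) | 9 | −2 | −9 |
| site $E$ | 2 | 9 | −2 | −9 |

Table 1: *Positions associated with a line of direction $p$.* A single number in place of a triple denotes a constant triple. The exit anchors, like $E$, also carry $(1,1,1)$ in the coordinates of the gate leaving $E$.

We call $y_p$ the timer of this line and of its keeper. The means of the line, the entry anchors, and the exit anchors are $B$, $S$, and $E$, respectively. The table also gives

$$Z=\tfrac23B+\tfrac13H,\qquad (P-H)+(S-H)+\tfrac13(B-H)=0,\qquad \sum_{L\ni A}(Z_L-A)=0,\tag{3}$$

where $A$ is any of the $81$ anchors.

### Tours

We build in stages: tour $1$, the frames of level $1$, tour $2$, and so on, ending with tour $K$. The coordinates of the first gate of each tour are reserved in advance.

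Tour $\ell$ begins with two sites of base $0$. If $\ell\ge2$, it then makes the following excursion for every line of every frame $F$ of level $\ell-1$.

1. Move the coordinates of $F$ from zero to those of $Q$. Then move the other coordinates from zero to those of the root.
2. Pass from $Q$ to $P$, $S$, and $E$.
3. Move the coordinates outside $F$ back to zero. Then move those of $F$ back to zero.

Here "move" means changing the base monotonically, by one unit in one coordinate at a time, with a new site for each step.

Tour $K$ then leads to the first site of tour $1$. For $\ell<K$, the tour continues to a site of base $u_\ell$, and then to a site of base $0$ called the *fork*. The gate between these two is the *sensor gate*. One branch from the fork passes through the bases $-4u_\ell,\dots,-u_\ell$ to the first site of tour $1$. The other passes through $4u_\ell,\dots,u_\ell$ to the first site of tour $\ell+1$.

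Every step except $P\to S$ and $S\to E$ receives its own gate. The *anchors of tour $\ell$* are those of its gates, together with the entry and exit anchors used in its excursions. For $\ell<K$, each becomes the root of a new frame of level $\ell$. The objects *of level $\ell$* are the anchors of tour $\ell$ and the $81$ anchors and $108$ keepers of each such frame.

Initially, the token is at the first site of tour $1$, shuttles are at rest, and everything is at its nominal position, with two exceptions. Each keeper starts with its timer at $27+4/N$, and the anchors of the sensor gate of tour $\ell$ are shifted by $\delta_\ell u_\ell$.

### Analysis of the Construction

Anchors, keepers, and resting shuttles are called *fixtures*. Two nominal positions are *separated* if they differ by at least $4$ in a lattice coordinate, or if one is a keeper and the other has value at most $9$ in that keeper's timer. Points within $1/10$ of separated positions in each coordinate are not neighbors, provided each keeper's timer is at least $27$.

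**Lemma 6.** *Take two distinct positions among the anchors and table rows of a frame, at least one of them a fixture. They are separated in the frame's coordinates, except for these pairs on a common line:*

- *$Z$ and an anchor of the line;*
- *$P$ and either $H$ or an entry anchor;*
- *$S$ and either $H$ or $B$.*

*The timer is needed only to separate $H$ from $B$, $Z$, $E$, and the exit anchors of its own line.*

**Lemma 7.** *Each fixture is separated from all other fixtures, sites, and positions $Z$, apart from the pairs listed in Lemma 6 and the pairs formed by a site and an anchor of a gate leaving it. A keeper is separated by a lattice coordinate from every other fixture except its shuttle and exit anchors.*

It remains to control the errors. Let $e_A$ and $e_H$ be actual minus nominal positions. Let $e_L$ be the mean error of the anchors of $L$, and let $\sigma_L$ be its entry in the timer of $L$. Put $\alpha_\ell=5000\delta_\ell$. The run is *regular* up to a given time if, until then:

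- the token has followed the tours, and each keeper's timer has been at least $27$;
- all errors of level $\ell$ have been at most $2\alpha_\ell$ in each coordinate;
- for $\ell<K$, at most $5\delta_\ell N$ laps of tour $\ell$ have passed without a lap of tour $\ell+1$.

From now on, $N$ is sufficiently large in terms of $K$.

**Lemma 8.** *If the run is regular up to the start of a lap, the token completes that lap and all keepers' timers stay at least $27$. Each anchor of that tour moves by at most $56/N^2$ in each coordinate. A lap of tour $\ell+1$ changes the errors in each frame of level $\ell$ by*

$$5N\,\Delta e_A=\sum_{L\ni A}\Big[\frac{\sigma_L}{27}(Z_L-A)+\frac23e_L+\frac13e_{H_L}-e_A\Big]+O(\delta_\ell^2),\tag{4}$$

$$N\,\Delta e_{H_L}=\frac{\sigma_L}{81}(B_L-H_L)+\frac13e_L-\frac73e_{H_L}+O(\delta_\ell^2).\tag{5}$$

*These estimates hold coordinatewise, with absolute constants. No other anchor or keeper moves.*

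**Lemma 9.** *The run reaches a second lap of tour $K$ and is regular until that lap starts. During this time, any two successive laps of tour $\ell+1$ have at least $\delta_\ell N/13$ laps of tour $\ell$ between them.*

**Theorem 10.** *There are absolute constants $c,r_0>0$ with the following property. For every $r\ge r_0$, there is a dimension $d(r)$ such that, for all sufficiently large $M$, some dataset of $M$ points in a ball of radius $rh$ in $\mathbb R^{d(r)}$ gives*

$$T\ge M^{cr^2}$$

*for MS++, its one-sided modification, and Algorithm 1.*

## Conclusion

We have replaced finite termination of MS++ by an explicit bound. For every sufficiently large fixed $r$, the worst case over all dimensions is $M^{\Theta(r^2)}$ iterations as $M$ grows. A symmetric boundary rule guarantees strict local minima within the same bound.

The slow datasets are highly structured, and their dimension grows with $r$. They do not show that the planar exponent $O(r^{3/2})$ is optimal. Whether MS++ has a bound polynomial in both $M$ and $r$ in the plane is left open.

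## References

Ambrus, G.; Nielsen, P.; and Wilson, C. 2021. New estimates for convex layer numbers. *Discrete Mathematics*, 344. arXiv:2006.03799.

Bhattacharyya, A.; Braverman, M.; Chazelle, B.; and Nguyen, H. L. 2013. On the convergence of the Hegselmann-Krause system. In *ITCS*, 61–66.

Chazelle, B. 2019. A sharp bound on the $s$-energy and its applications to averaging systems. *IEEE Transactions on Automatic Control*, 64. arXiv:1802.01207.

Chen, T.-L. 2015. On the convergence and consistency of the blurring mean-shift process. *Annals of the Institute of Statistical Mathematics*, 67(1): 157–176.

Cheng, Y. 1995. Mean shift, mode seeking, and clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 17(8): 790–799.

Choi, I.; Joo, W.; and Kim, M. 2020. The layer number of $\alpha$-evenly distributed point sets. *Discrete Mathematics*, 343: 112029.

Huang, K.; Fu, X.; and Sidiropoulos, N. D. 2018. On convergence of Epanechnikov mean shift. In *AAAI*.

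Jang, J.; and Jiang, H. 2021. MeanShift++: Extremely fast mode-seeking with applications to segmentation and object tracking. In *CVPR*, 4102–4113.

Kumar, A.; Ajani, O. S.; Das, S.; and Mallipeddi, R. 2022. GridShift: A faster mode-seeking algorithm for image segmentation and object tracking. In *CVPR*, 8131–8139.

Kumar, A.; Das, S.; and Mallipeddi, R. 2023. UEQMS: UMAP embedded quick mean shift algorithm for high dimensional clustering. In *AAAI*.

Martinsson, A. 2016. An improved energy argument for the Hegselmann–Krause model. *Journal of Difference Equations and Applications*, 22.

Proskurnikov, A. V.; and Zabarianska, I. 2026. Cycles of arbitrary period in multidimensional heterogeneous Hegselmann-Krause dynamics. arXiv:2611.21656.

Vattani, A. 2011. $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45.

Wedin, E.; and Hegarty, P. 2015. A quadratic lower bound for the convergence rate in the one-dimensional Hegselmann–Krause bounded confidence dynamics. *Discrete & Computational Geometry*, 53.

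Yamasaki, R.; and Tanaka, T. 2024. Convergence analysis of blurring mean shift. arXiv:2402.15146.

## Supplementary Material

### Proof of Lemma 1

By symmetry of the neighbor relation,

$$\sum_i|\mathcal N_i^{(t)}|\,\langle x_i^{(t)},x_i^{(t)}-x_i^{(t+1)}\rangle=\frac12\sum_i\sum_{j\in\mathcal N_i^{(t)}}\|x_i^{(t)}-x_j^{(t)}\|^2 .$$

If no point moves, all neighbors therefore coincide. The converse is immediate. ∎

### Proof of Lemma 2

A point of $U$ either stays in place or averages points of $U$. Hence the convex hull of these points shrinks, and $G_z$ does not increase.

Let $l$ be a neighbor of $i$ at time $t$ with a different position. Then $\mathcal N_i^{(t-1)}\ne\mathcal N_l^{(t-1)}$. So some $u$ in their union is not a neighbor of some $v\in\{i,l\}$ at time $t-1$, which gives $\|x_u^{(t-1)}-x_v^{(t-1)}\|>1$.

Two applications of (1) express $m=x_i^{(t+1)}$ as a convex combination $\sum_j\lambda_jx_j^{(t-1)}$ with $\lambda_u,\lambda_v\ge M^{-2}$. Every position with positive weight is occupied by a point of $U$. Therefore

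$$\|m-z\|^2=\sum_j\lambda_j\|x_j^{(t-1)}-z\|^2-\sum_j\lambda_j\|x_j^{(t-1)}-m\|^2\le G_z(t-1)-\frac{\|x_u^{(t-1)}-x_v^{(t-1)}\|^2}{2M^2}.\qquad∎$$

### Proof of Lemma 3

Let $t_0<\dots<t_{M+1}$ be critical, and put $\gamma=G_z(t_0)-1/(2M^2)$. By Lemma 2, once a point has been active after $t_0$, its squared distance from $z$ is at most $\gamma$ for the rest of the phase.

If $G_z(t_{M+1})>\gamma$, the active maximizers at $t_1,\dots,t_{M+1}$ must thus be $M+1$ different points, which is impossible. So $G_z$ drops by at least $1/(2M^2)$ over every $M+1$ further critical times. The bound follows from $G_z\ge0$. ∎

### Proof of Lemma 4

At the start of a child, each point of $U\setminus V$ is more than $1$ away from each point of $V$, because their positions differ and the latter is inactive.

*General dimension.* Let $X$ be the set of positions of $U$ at the start of the phase, and let $\rho=\max_{q\in X}\|q\|^2$. Choose the centers $-q$ for $q\in X$. By Lemma 3, the number of critical times is at most $M(M+1)(8M^2r^2+1)<13M^4r^2-1$.

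Suppose that a point $x$ of $U\setminus V$ has $\|x\|^2>\rho-\frac18$ at the start of a child. Since $x\in\operatorname{conv}X$, some $q\in X$ has $\langle q,x\rangle\ge\|x\|^2$. Then

$$\|q-x\|^2\le\|q\|^2-\|x\|^2<\tfrac18 .$$

Let $v$ be a point of $V$ attaining $G_{-q}$. The inequality $\|v+q\|\ge\|x+q\|$ and the parallelogram law give

$$\|v-q\|^2\le\|x-q\|^2+2(\|v\|^2-\|x\|^2)<\tfrac38 .$$

Hence $\|v-x\|<(1+\sqrt3)/\sqrt8<1$, a contradiction. So $\rho\in[0,r^2]$ falls by at least $\frac18$ from parent to child.

*The plane.* Choose the centers $-4Mr^2\theta$, where $\theta$ ranges over $\lceil16\pi Mr\rceil$ equally spaced unit vectors. Lemma 3 gives $(Mr)^{O(1)}$ critical times.

Consider the start of a child. If $v$ is farthest from $-4Mr^2\theta$, expanding the squares gives $\langle\theta,x-v\rangle\le1/(8M)$ for every point $x$ of $U$. Every unit vector is within $1/(16Mr)$ of a chosen one. Consequently,

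$$\max_{x\in U}\langle\theta,x\rangle\le\max_{v\in V}\langle\theta,v\rangle+\frac{\|\theta\|}{4M}\qquad(\theta\in\mathbb R^2).\tag{6}$$

Let $V$ occupy $n$ positions. The normal cones of its convex hull are bounded by at most $n$ rays, and by none if $n=1$. At least half of the unit circle is at angle greater than $\pi/(2n)$ from all these rays. For such a $\theta$, the disc of radius $1/n$ about $\theta$ lies in the normal cone of a single vertex $v$.

For $x\in U\setminus V$, apply (6) to $\theta+(x-v)/(n\|x-v\|)$, whose norm is at most $2$. We obtain

$$\langle\theta,x-v\rangle\le\frac1{2M}-\frac{\|x-v\|}{n}\le-\frac1{2n}.$$

The average of $\max_{x\in U}\langle\theta,x\rangle$ over the unit circle lies in $[0,r]$ and does not increase during a phase. We have shown that removing $V$ lowers it by at least $1/(4n)$. Along a chain of $D$ phases, the numbers of removed positions thus satisfy $\sum_{s<D}1/n_s\le4r$.

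Each removed position is an extreme point of the current hull, so the remaining points never reach it within the child. All removed positions are therefore distinct. They are all inactive in the last phase, so they are pairwise more than $1$ apart. Comparing areas gives $\sum_{s<D}n_s\le(2r+1)^2$. By Cauchy–Schwarz, $(D-1)^2\le4r(2r+1)^2\le36r^3$. ∎

### Proof of Theorem 5

For part 1, take any $T'\ge1$ such that the first $T'$ iterations all move a point. Start from the phase consisting of all points and these times. If a phase has at most $\beta$ critical times, then $|I|+1$ is the sum of $|I'|+1$ over at most $\beta+1$ gaps $I'$, some possibly empty. If all chains have at most $D$ phases, induction gives

$$T'+1\le(\beta+1)^D .$$

Lemma 4 now proves finiteness and the explicit bound. It also proves the other two bounds when $r\le M$. When $r>M$, use $D\le M$, which holds because each child loses a point. This gives $\log T=O(r\log r)=O(r^{3/2})$.

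For part 2, let $m$ points end at $y$. By Lemma 1, $y$ lies outside the closed window of every other final position. It lies in the interior of its own window. Hence $f(z)=m\|z-y\|^2+(M-m)w^2$ near $y$.

For part 3, every iterate is a convex combination of the data with rational coefficients. Outside a countable union of hyperplanes in $\mathbb R^{Md}$, no such combination has a coordinate in $h\mathbb Z$. The three neighbor rules then agree at every iteration. ∎

### Proof of Lemma 6

For $a\ne a'$ and $\mu,\mu'\ge3$, the vectors $g_a(\mu)$ and $g_{a'}(\mu')$ differ by at least $6$ in some entry. This separates the $81$ anchors from one another. It also separates the rows of a line from the anchors off that line and from the rows of parallel lines.

Let $x,x'$ be rows of lines of directions $p\ne p'$. If $x$ is an exit anchor, its block $p'$ contains $-8$, while block $p'$ of $x'$ is nonnegative. By symmetry, we may now assume that neither is an exit anchor, so block $p'$ of $x'$ is constant. If $x\ne B$, two entries of its block $p'$ differ by at least $8$, and one of them differs from that constant by at least $4$. If $x=B$, its block $p$ is zero, while block $p$ of $x'$ has an entry of at least $4$.

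On a single line, Table 1 gives the following complete list of positions within distance $3$ of each fixture in all lattice coordinates.

| Fixture | Positions |
|---|---|
| anchor of the line | $Z$ |
| $B$ | $Z$, $H$, $S$ |
| $H$ | $B$, $Z$, $P$, $S$, $E$, exit anchors |
| entry anchor | $P$ |
| exit anchor | $H$ |

We do not count $B,Z$ as a pair, here or in Lemma 7, since they are two states of the same shuttle. Finally, $B$, $Z$, $E$, and the exit anchors have $y_p\le9$. ∎

### Proof of Lemma 7

Say that a gate *owns* its anchors, and that a frame owns its table rows and its $80$ anchors other than the root. The root vanishes on the frame's coordinates. Lemma 6 and the definition of a gate therefore give:

(∗) An owned position other than $Z$ is separated, by a lattice coordinate, from every position that vanishes on its owner's coordinates.

A position on tour $\ell$ is *high at $F$*, for a frame $F$ of level $\ell-1$, if its $F$-coordinates are a row of Table 1. Every site that is not high is *low*: its base vanishes on all lattice coordinates outside at most one frame of level $\ell-1$.

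We argue by induction on the later of the stages at which the two positions $x,x'$ are created.

*Case 1: the later stage creates frames.* Let $x$ belong to a new frame $F$. If $x'$ also belongs to $F$, use Lemma 6. Otherwise $x'$ vanishes on $F$, and (∗) applies unless $x=Z$. In that case $x'$ is a fixture. If it is owned by another new frame, apply (∗) to $x'$. If it is older, it is separated from the root of $F$ by induction, and $Z$ agrees with that root outside $F$.

*Case 2: the later stage is tour $\ell$, and $x$ is an anchor of one of its gates $\tau$.* By (∗), only positions $x'$ that are nonzero on the coordinates of $\tau$ matter. The site that $\tau$ leaves is a listed exception. The other anchors of $\tau$ differ from $x$ by $6$ in some coordinate. Two possibilities remain.

- The position $x'$ is an anchor that sends the token to the site that $\tau$ leaves. If $x'$ belongs to a gate, $x$ vanishes on that gate's coordinates. Otherwise $x'$ is an exit anchor, $x$ has row $E$ in the corresponding frame, and Lemma 6 applies.
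- The gate $\tau$ is the first of its tour, and $x'$ belongs to, or is high at, a frame whose root is an anchor of the preceding gate. Here $x$ vanishes outside the coordinates of the first two gates of tour $\ell$. If $x'$ is high, the frame's coordinates separate it from $x$. Otherwise $x'$ agrees with the root on the preceding gate's coordinates, which separate it from $x$.

*Case 3: the later stage is tour $\ell$, and neither position is an anchor of one of its gates.* Suppose first that $x$ is a low site of this tour, so that $x'$ is a fixture. Then $x$ vanishes on the coordinates of the owner of $x'$, unless that owner is a frame of level $\ell-1$. In the latter case, $x'$ agrees with the frame's root on the coordinates of the root's owner. The site $x$ vanishes there, so (∗) applies.

Otherwise, we may take $x$ high at some $F$. The $F$-coordinates of $x'$ are then zero, those of a frame anchor, or a table row, and Lemma 6 applies.

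For two fixtures, this argument uses a timer only in the pairs named in Lemma 6. This proves the last assertion. ∎

### Proof of Lemma 8

Write $\delta=\delta_\ell$, and let $o(1)$ refer to $N\to\infty$. We take $3\alpha_1<1/10$. The estimates below show that anchors and keepers move by $O(1/N)$ during the lap. Thus Lemma 7 excludes all unintended neighbors at each successive step.

*Gates.* At a site with one outgoing gate, the token is a neighbor of exactly that gate's anchors. Indeed, the nominal differences are at most $3$ in lattice coordinates and at most $1$ in the others. The token lands within $O(N^{-2})$ of their mean. Each anchor moves a fraction $1/(N^2+1)$ of the way to the token.

At a fork, the anchors with sensor value $-4$ are neighbors exactly when the token's sensor value is below $\delta_\ell$. Those with value $4$ are neighbors exactly when it is at least $\delta_\ell$. So precisely one branch is taken.

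*Entering a line.* The walls of the first timer ruler include $-7,10,27,44$. Those of the second include $-1-50/N$ and $27-50/N$. The pairs listed in Lemma 6 have timer values $(0,9)$, $(27,42)$, $(21,42)$, $(21,27)$, and $(0,21)$, all of which are compatible. Their other three timers differ by less than $17$. So these pairs are neighbors.

At $P$, the token pulls the keeper and is sent within $O(1/N)$ of the mean of the entry anchors. The token's errors at $P$ and $S$ are $O(\delta^2)$, since the anchors determining these positions have level $\ell+1$.

*The session.* Count time from the token's arrival at $S$. Let $H_t,J_t,Y_t$ be the positions of the keeper, token, and shuttle. While the token's neighbors are the keeper and shuttle, (1) gives

$$H_{t+1}=H_t+\frac{J_t-H_t}{N+1},\qquad J_{t+1}=H_{t+1}+\frac{2(Y_t-H_{t+1})}{N+3}.\tag{7}$$

The token is thus within $O(1/N)$ of the keeper for $t\ge1$. It keeps these two neighbors as long as its timer lies in $[27-50/N,27)$. Just below this interval, it gains the three exit anchors as neighbors.

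At even times, the shuttle is near $B$ and sees only the token, so $Y_{t+1}=(2Y_t+J_t)/3$. For $t\ge2$, this is near $Z$. For $t=0$, it is near $(2B+S)/3$, which has block $p$ equal to $2/3$ and timer $7$, and so has the same neighbors as $Z$. At odd times, the shuttle sees the anchors of the line and returns within $O(N^{-2})$ of their mean.

Write the keeper's timer as $27+\xi/N$. We claim that, just before each visit to $P$,

$$\xi=4-2\sigma_L+o(1).\tag{8}$$

Assume this for the present visit. The steps at $P$ and $S$ change $\xi$ by $15+O(\delta^2)$ and $-6+O(\delta^2)$. So $12<\xi<14$ at time $1$.

By (7), the scaled timer $N(y_p(J_t)-27)$ of the token lies between $\xi-41$ and $\xi-35$ at even times $t\ge2$. At odd times, it equals $\xi-54+2\sigma_L+o(1)$. Also, $\xi$ decreases by between $30/N$ and $60/N$ per step. The token therefore stays in the required interval until an odd time $t=O(N)$, at which its scaled timer first falls below $-50$. At that time $\xi=4-2\sigma_L+o(1)>3$.

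In the next step, the exit anchors send the token to $E$, and the shuttle returns to rest. The entry and exit anchors have each been used once. The keeper has moved by $O(1/N)$, as have the anchors of the line.

By regularity, the anchors of $L$ move by only $O(1/N)$ before the next visit, and the keeper does not move. Hence (8) holds again. It holds at the first visit for the same reason, since initially $\xi=4$ and $\sigma_L=0$.

*Total displacement.* Put $\tilde B=B+e_L$, $\tilde H=H+e_H$, and $\tilde Z=\frac23\tilde B+\frac13\tilde H$. Apart from a bounded number of initial and final steps, each pair of steps moves the keeper by

$$\frac2{N^2}\big[(\tilde B-\tilde H)+(\tilde Z-\tilde H)+o(1)\big]=\frac{10}{3N^2}\big[\tilde B-\tilde H+o(1)\big].$$

It moves an anchor $A$ of the line by $2N^{-2}[\tilde Z-A-e_A+o(1)]$. Let there be $n$ pairs, and set $s_L=10n/(3N)$. The total decrease of $\xi$ after time $1$ gives $s_L(27-\sigma_L)=9+O(\delta^2)$. Since $\sigma_L=O(\delta)$,

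$$s_L=\frac13+\frac{\sigma_L}{81}+O(\delta^2).$$

Adding the steps at $P$ and $S$ for the keeper, and the four sessions for an anchor, yields

$$N\Delta e_H=(P-\tilde H)+(S-\tilde H)+s_L(\tilde B-\tilde H)+O(\delta^2),$$

$$N\Delta e_A=\frac35\sum_{L\ni A}s_L(\tilde Z_L-A-e_A)+o(1).$$

Substituting $s_L$ and cancelling the nominal terms with (3) gives (4) and (5). ∎

### Proof of Lemma 9

The initial shifts of the sensor anchors make the first visit to each fork lead to the next tour. The run therefore begins with one lap of each tour, in order.

Fix $\ell<K$, and write $\delta=\delta_\ell$ and $\alpha=\alpha_\ell$. A bar denotes the error in the sensor coordinate of tour $\ell$, averaged over corresponding objects in the three frames of its sensor gate. We prove the following at the start of each lap of tour $\ell+1$, by induction on time and simultaneously for all $\ell$.

(a) In all frames of level $\ell$, $\|e_A\|_\infty\le\alpha$ and $\|e_H\|_\infty\le\alpha/3$.

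(b) We have $\bar e_{\rm root}=\delta+O(N^{-2})$, $|\bar e_A|\le\delta$ for the other anchors, and $|\bar e_H|\le\delta/3$.

Both hold at the first such lap.

*Preserving (b).* In the sensor coordinate, $Z_L-A$ and $B_L-H_L$ vanish. Hence the averaged errors also satisfy (4) and (5), without the terms in $\sigma_L$. By (b),

$$\big|\tfrac23\bar e_L+\tfrac13\bar e_{H_L}\big|\le\tfrac79\delta+o(1).$$

After the lap, the averaged errors of a non-root anchor and of a keeper are therefore bounded in absolute value by

$$\Big(1-\frac4{5N}\Big)\delta+\frac{\frac{28}9\delta+O(\delta^2)}{5N}\le\delta,\qquad \Big(1-\frac7{3N}\Big)\frac\delta3+\frac{\frac13\delta+O(\delta^2)}{N}\le\frac\delta3 .$$

These objects do not move again until the next lap of tour $\ell+1$.

For the roots, the sum in (4) lies between $-\frac{64}9\delta$ and $-\frac89\delta$, up to $o(1)$. The lap thus lowers $\bar e_{\rm root}$ by between $\delta/(6N)$ and $2\delta/N$. Each subsequent lap of tour $\ell$ raises it by between $1/(2N^2)$ and $2/N^2$, because the token enters the sensor gate with sensor value near $1$.

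The token's sensor value at the fork is $\bar e_{\rm root}+O(N^{-2})$. So tour $\ell+1$ is next entered after $\nu$ laps of tour $\ell$, where

$$\delta N/13\le\nu\le5\delta N,\tag{9}$$

and at that time $\bar e_{\rm root}=\delta+O(N^{-2})$ again.

*Preserving (a).* Fix a coordinate and a line $L\ni A$. If the coordinate is not the timer of $L$, Table 1 gives $|Z_L-A|\le3$ and $|B_L-H_L|\le9$. Hence

$$\Big|\frac{\sigma_L}{27}(Z_L-A)+\frac23e_L+\frac13e_{H_L}\Big|\le\frac\alpha9+\frac{2\alpha}3+\frac\alpha9=\frac{8\alpha}9 .$$

If it is the timer of $L$, then $Z_L-A=9$, $e_L=\sigma_L$, and $e_{H_L}=O(1/N)$. The same expression is then at most $\alpha+o(1)$. This happens for at most one of the four lines through $A$, so the four expressions total at most $\frac{11}3\alpha+o(1)$.

By (9), the laps of tour $\ell$ move a root by at most a further $280\delta/N$. At the start of the next lap of tour $\ell+1$, the error of $A$ is therefore at most

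$$\Big(1-\frac4{5N}\Big)\alpha+\frac{\frac{11}3\alpha+1400\delta+O(\delta^2)}{5N}\le\alpha ,$$

since $\alpha=5000\delta$ and $\delta_1$ is small.

A keeper's error in its own timer is $O(1/N)$. In any other coordinate, (5) bounds it by

$$\Big(1-\frac7{3N}\Big)\frac\alpha3+\frac{\frac49\alpha+O(\delta^2)}N\le\frac\alpha3 .$$

Between these checkpoints, errors change by $O(1/N)$ and so remain below $2\alpha_\ell$. The anchors of tour $K$ are used at most once before its second lap, so their errors are $O(N^{-2})$. Together with Lemma 8 and (9), this preserves regularity. The upper bounds in (9) ensure that the second lap of tour $K$ is reached, and the lower bounds give the last assertion. ∎

### Proof of Theorem 10

A frame adds to its root a vector of bounded norm in new coordinates. Each base on an excursion is bounded coordinatewise, in absolute value, by a position of that frame. The gate and sensor coordinates add only a constant to the squared norm of any position of a tour. By induction on the stages, all initial positions have squared norm at most $C_0K$, for an absolute constant $C_0\ge16$.

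The numbers of coordinates and objects depend only on $K$, so the total weight is at most $C_KN^2$. Given a large $M$, take $N=\lfloor\sqrt{M/C_K}\rfloor$. Place any remaining points at value $4$ in one new lattice coordinate and zero in the others. They never interact with the construction.

By Lemma 9, the number of laps of tour $1$ is at least

$$\prod_{\ell<K}\Big(\frac{\delta_\ell N}{13}-1\Big)\ge c_KM^{(K-1)/2}$$

for some $c_K>0$. Take $K=\lfloor r^2/C_0\rfloor$. The data then lie in a ball of radius $rh$, and MS++ has $T\ge M^{cr^2}$ for $r\ge r_0$ and all sufficiently large $M$.

Finally, this run is finite by Theorem 5. Cells contain their lower faces, so adding a sufficiently small $\varepsilon>0$ to every data coordinate changes no cell at any iteration and moves all iterates off the grid hyperplanes. On the translated dataset, MS++, its one-sided modification, and Algorithm 1 have the same run. ∎
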